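# The Price of Speed in Conformal Posterior Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Emmenegger et al. (2026) control hallucination risk by conditioning a language model on a calibrated high-score event. Exact draws from this posterior can be expensive, so it is tempting to keep the calibration and substitute a faster sampler. We determine how much of the guarantee can survive when the scorer is a black box. For small $\alpha$, using $\sigma$ times fewer scorer calls than adaptive rejection sampling, at the same answer rate, weakens a risk guarantee of $\alpha$ to $\alpha\sigma e^{1/\sigma-1}$. More generally, we find the optimal guarantee in closed form when the sampler may first inspect $n$ unlabeled prompts. These prompts do not help until $n+1>1/(\sigma\alpha)$, but they cap the risk at $\alpha+(1-\alpha)/(n+1)$ for every $\sigma$. Our lower bound is non-asymptotic and applies to a speed-up obtained on any prompt distribution. An explicit sampler matches it in the limit where passing responses are rare.

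## 1 Introduction

Conformal methods turn an unreliable factuality score into a guarantee on the output of a language model (Mohri and Hashimoto, 2024). Emmenegger et al. (2026) do so by calibrating the sampling distribution. They mix the model with an abstention response and condition on the product of the claim scores reaching a threshold. Labeled data are used to choose the threshold so that the resulting posterior has risk at most $\alpha$.

Drawing from this posterior means scoring responses until one passes, which is slow when few do. Sequential Monte Carlo (SMC) can find passing responses exponentially faster by reusing good prefixes (Lew et al., 2023; Zhao et al., 2024). Emmenegger et al. suggest that such samplers can inherit their guarantee exactly or approximately, and they leave efficient sampling to future work. However, the guarantee only says that errors carry little posterior mass. The errors could be precisely the responses that a fast search finds.

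This leads to our question: *How much **faster** than exact sampling can a sampler be, if it must **inherit the posterior's risk guarantee** without new labels?*

We give the exact trade-off. Consider a sampler that satisfies
$$
\text{posterior risk}\le\alpha\quad\Longrightarrow\quad\text{sampler risk}\le\alpha'
$$
for every model, scorer and loss. Suppose that on some prompt distribution it answers as often as the posterior, at a fraction $c$ of the cost of exact sampling. For small $\alpha$, the best possible $\alpha'$ is
$$
\alpha'=\alpha\cdot\frac{e^{c-1}}{c}. \tag{1}
$$
A 15% speed-up therefore inflates the risk by less than 1%, and a twofold speed-up inflates it by 21%. An exponential speed-up leaves no useful guarantee.

### 1.1 Roadmap and Contributions

**Modeling.** Section 2 defines what it means to transfer a guarantee to another sampler. The sampler knows the language model completely and pays only for scorer calls. It may also study $n$ unlabeled prompts for free.

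**The frontier.** Section 3 determines the optimal $\alpha'$ for every $\alpha$, $c$ and $n$. The lower bound covers arbitrary adaptive samplers. The matching upper bound wraps a fast proposal in a small number of checks against the prior, and assumes nothing about the proposal's accuracy. For i.i.d. prompts and a fixed threshold, we also find the number of unlabeled prompts at which a speed-up costs no risk.

**Case study.** Section 4 works through an example with $H$ claims per response. Inheriting the guarantee requires order $2^H$ calls when $n=0$. With $n$ unlabeled prompts, polynomially many calls suffice at an additive cost of $1/(n+1)$ in risk.

## 2 Preliminaries and Modeling

### 2.1 Tasks and Their Posteriors

Each prompt gives a *task* $T=(p,s,\tau,\beta,\ell)$, with the following components.

- The prior $p$ has full support on a finite prefix-free set of claim sequences, called responses. For a prefix $h$, we write $p(h)$ for the mass of the responses extending it.
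- The deterministic scorer assigns $s(h)\in(0,1]$ to the last claim of each nonempty prefix $h$.
- A prefix *passes* if the product of its claim scores is at least $\tau\in[0,1]$. We write $\Phi$ for the indicator of passing.
- The abstention response $\bot$ has mixture weight $\beta\in(0,1)$.
- The loss $\ell$ takes values in $[0,1]$, and $\ell(\bot)=0$.

Put $b=\beta/(1-\beta)$, $q=\sum_y p(y)\Phi(y)$ and $Z=b+q$. The mixture posterior of Emmenegger et al. is
$$
\pi(y)=\frac{p(y)\Phi(y)}{Z},\qquad \pi(\bot)=\frac bZ .
$$
The prompt enters only through the task. Two tasks may share a prior and have different scorers, which expresses that the scorer is a black box.

### 2.2 Samplers and the Transfer of Guarantees

Fix $n\ge0$. A *scenario* is a finitely supported, exchangeable law for $(T_1,\dots,T_{n+1})$. The first $n$ tasks are *audit tasks*, and the last is the *test task*. Exchangeable prompts that were not used for calibration give a scenario, even though they share the random calibrated threshold. The *posterior risk* of a scenario is the expected loss of a posterior draw on the test task.

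A *sampler* is a randomized algorithm that sees $(p,\tau,\beta)$ for each task and never sees a loss. A *call* submits a prefix or a complete response and receives the scores of all its claims. Calls on audit tasks are free, and $N$ denotes the number of calls on the test task. The sampler either returns $\bot$ or *answers* with a response that it has submitted and seen pass.

We say that a sampler **transfers $\alpha$ to $\alpha'$** if its expected loss is at most $\alpha'$ in every scenario with posterior risk at most $\alpha$.

Theorem 3.2 of Emmenegger et al. concerns an empirical posterior built from $M$ particles. Its risk is at most that of $\pi$, and is smaller by a factor of at most $1+1/(Mb)$ (Appendix A.1). Our lower bounds thus apply to either form of the guarantee. Our upper bounds apply to theirs after multiplying $\alpha$ by this factor.

### 2.3 The Cost of Exact Sampling

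Let $\mathcal R$ be the set of failing prefixes whose proper prefixes all pass. Since scores are at most one, every failing prefix extends exactly one member of $\mathcal R$. Here a prefix counts as extending itself.

*Adaptive rejection sampling* draws from the mixture prior and removes each member of $\mathcal R$ that it discovers (Mansinghka et al., 2009; Parys et al., 2026). It samples $\pi$ exactly. Given that it answers, its expected number of calls is
$$
N^\star=1+\sum_{r\in\mathcal R}\frac{p(r)}{Z+p(r)} \tag{2}
$$
(Appendix A.2). For a sampler in a given scenario, define
$$
a=\mathbb P(\text{answer}),\qquad a^\star=\mathbb E[q/Z],\qquad \text{relative cost}=\mathbb E\big[N/N^\star\,\big|\,\text{answer}\big],
$$
where all quantities refer to the test task. Thus $a^\star$ is the posterior's answer rate, and relative cost $c$ means a speed-up of $1/c$.

### 2.4 Weighted Proposals

We access fast heuristics through a standard Monte Carlo interface. A *weighted proposal* consists of two randomized routines, each making at most $B$ calls.

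The *forward* routine returns $(Y,V)$ with $V\in[0,\infty)$, where $Y$ has been submitted and passes whenever $V>0$. The *backward* routine takes a passing response $y$ and returns a weight $W\in(0,\infty]$. On every task, we require
$$
\mathbb E\big[V\,\mathbf 1\{Y=y,\ V\le\theta\}\big]=p(y)\,\mathbb P(W\le\theta\mid y) \tag{3}
$$
for all passing $y$ and all finite $\theta$.

For example, any distribution $g$ on responses gives a weighted proposal with $B=1$: take $Y\sim g$, $V=\Phi(Y)p(Y)/g(Y)$ and $W=p(y)/g(y)$. SMC fits the same pattern, with conditional SMC as its backward routine (Andrieu et al., 2010).

Our proofs use a simpler *lookahead proposal*, due in essence to Rosenbluth and Rosenbluth (1955) and Siepmann and Frenkel (1992). Let $H$ be the largest number of claims in a response. At each step, draw $H$ independent next claims from the prior and continue with a uniformly chosen passing candidate. Let $V$ be the product of the fractions of candidates that pass, stopping with $V=0$ if none does. The backward routine follows $y$, draws $H-1$ additional candidates at each step, and returns the same product. Here $B=H^2$, and Appendix A.3 verifies (3).

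Finally, fix an *envelope* $\theta>0$, which may be any function of $(p,\tau,\beta)$. The *missed mass* of a task is
$$
\delta=\sum_{y\text{ passing}}\pi(y)\,\mathbb P(W>\theta\mid y).
$$
The sampler does not know $\delta$, and our risk guarantees place no condition on it.

## 3 Methodology: Trading Risk for Speed

We first describe the frontier, then show that no sampler beats it, and finally construct a sampler that reaches it. Proofs are in Appendix B.

**The frontier.** The following heuristic explains (1). Alter the scorer so that a random collection of failing prefixes, of total mass $(u-1)Z$, now leads to passing responses. The posterior weight of the original responses falls by a factor $u$. A sampler making $c/Z$ calls overlooks the alteration with probability about $e^{-c(u-1)}$, and then returns an original response. If those responses are the false ones, the risk is inflated by $ue^{-c(u-1)}$. This is largest at $u=1/c$.

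For $c\in(0,1]$ and $z\in[0,1]$, define
$$
G_c(z)=\begin{cases} z\,e^{c-1}/c, & z\le c,\\[2pt] e^{-c(1/z-1)}, & z\ge c,\end{cases}
$$
and
$$
A_n(\alpha,c)=\max\big\{\lambda+wG_c(z)\ :\ \lambda,w\ge0,\ z\in[0,1],\ \lambda+wz\le\alpha,\ \lambda+(n+1)w\le1\big\}. \tag{4}
$$
For $\alpha\in(0,1)$, Lemma B.2 gives the closed form
$$
A_n(\alpha,c)=\alpha+(1-\alpha)\max_{0\le z\le\min\{1,(n+1)\alpha\}}\frac{G_c(z)-z}{n+1-z}. \tag{5}
$$

**A lower bound for every sampler.** Being fast in one scenario forces a sampler to be risky in another.

**Theorem 3.1 (The price of a speed-up).** *Suppose a sampler transfers $\alpha$ to $\alpha'$. If, in some scenario, it has answer rate $a>0$ and relative cost at most $c\le1$, then*
$$
\alpha'\ \ge\ a\,A_n(\alpha/a^\star,c)\ \ge\ a\,A_n(\alpha,c).
$$

The scenario in this statement is arbitrary. The theorem applies even when the sampler was designed for that scenario and reproduces its posteriors perfectly.

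**A matching sampler.** Algorithm 1 runs a race between the proposal and a slow stream of draws from the prior. The prior stream looks only for responses that the proposal misses. Waiting for several successes from the proposal makes the duration of this search nearly deterministic, which is what the optimal constant requires.

> **Algorithm 1: Audited race**
>
> **Require:** a weighted proposal, an envelope $\theta$, integers $k,m\ge1$, and $t\in[0,1]$.
>
> 1. On each audit task, draw $m$ independent posterior samples and compute a backward weight for each one other than $\bot$. If any weight exceeds its task's envelope, return $\bot$.
> 2. On the test task, run independent rounds. Each round makes one of three moves, with probabilities proportional to $b$, $\theta$ and $t/k$:
>    - (a) Record a *hit* with value $\bot$.
>    - (b) Run the forward routine. With probability $(V/\theta)\mathbf 1\{V\le\theta\}$, record a hit with value $Y$.
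>    - (c) Draw $y\sim p$ and score it. If it passes, compute its backward weight and raise an *alarm* if $W>\theta$.
> 3. Return the value of the $k$-th hit, or return $\bot$ if an alarm comes first.

**Theorem 3.2 (Risk control for the audited race).** *Let $c\in(0,1)$ and $0<\varepsilon\le1-c$. Run Algorithm 1 with*
$$
k=\lceil1/\varepsilon\rceil,\qquad m=\lceil(c\varepsilon)^{-2}\rceil,\qquad t=\frac{k(c+\varepsilon)}{k-1+c+\varepsilon}.
$$
*For every weighted proposal and envelope, it transfers every $\alpha\in(0,1)$ to $A_n(\alpha,c)$. In every scenario, $|a-a^\star|\le(nm+3)\,\mathbb E[\delta]$ and*
$$
\mathbb E[N\mid\text{answer},\,T_{n+1}]\le\frac{c+2\varepsilon+k\theta B}{(1-\delta)Z}+(k+1)B. \tag{6}
$$

By (2), $N^\star Z\to1$ whenever $Z\to0$ and $\max_r p(r)/Z\to0$. If also $\delta$, $\theta B$ and $ZB$ tend to zero, the relative cost is at most $c+2\varepsilon+o(1)$. Section 4 gives such a family of tasks.

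Say that a sampler *reaches cost $c$* if there is a sequence of scenarios in which its relative cost is at most $c$ and its answer rate tends to one.

**Corollary 3.3 (The exact frontier).** *Let $\alpha,c\in(0,1)$ and $n\ge0$.*

1. *If a sampler reaches cost $c$ and transfers $\alpha$ to $\alpha'$, then $\alpha'\ge A_n(\alpha,c)$.*
2. *For every $c'>c$, some sampler reaches cost $c'$ and transfers $\alpha$ to $A_n(\alpha,c)$.*

Formula (5) has two simple regimes:
$$
A_n(\alpha,c)=\frac{e^{c-1}}c\,\alpha\quad\text{if }(n+1)\alpha\le c,\qquad\quad\lim_{c\downarrow0}A_n(\alpha,c)=\alpha+\frac{1-\alpha}{n+1}. \tag{7}
$$
In the first, audit prompts give no improvement at all. In the second, they keep the risk bounded under an unlimited speed-up.

The price can also be paid in abstentions. If $\alpha'=\alpha$ and $(n+1)\alpha\le ca^\star$, Theorem 3.1 gives
$$
a/a^\star\le ce^{1-c}.
$$
Running Algorithm 1 with probability $ce^{1-c}$, and abstaining otherwise, attains this in the same limit. At half the cost, one can thus keep the original guarantee and about 82% of the answers.

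**Independent prompts and a fixed threshold.** Suppose the prompts are i.i.d. and the guarantee holds for a fixed threshold, for instance conditionally on the calibration data. Then only i.i.d. scenarios matter, and a finite audit can remove the price entirely.

**Theorem 3.4 (When speed is free).** *Restrict all definitions to i.i.d. scenarios. Then Theorems 3.1 and 3.2 and Corollary 3.3 hold with $A_n$ replaced by*
$$
A_n^{\rm iid}(\alpha,c)=\max\big\{(1-w)^n(\lambda+wG_c(z))\ :\ \lambda,w\ge0,\ z\in[0,1],\ \lambda+wz\le\alpha,\ \lambda+w\le1\big\}.
$$
*For $\alpha\in(0,1)$, we have $A_n^{\rm iid}(\alpha,c)=\alpha$ if and only if*
$$
n\alpha\ \ge\ \Delta(c):=\max_{z\in[0,1]}\big(G_c(z)-z\big).
$$

Since $\Delta(c)<1$, an audit of $\lceil1/\alpha\rceil$ prompts suffices for every speed-up.

**A simpler rule for large speed-ups.** Algorithm 1 abstains after a single bad audit weight. A gentler response is to raise the envelope.

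Draw one posterior sample on each audit task. Let $U_i$ be its backward weight divided by that task's envelope, with $U_i=0$ for $\bot$. Put $\hat U=\max\{1,U_1,\dots,U_n\}$. Run Steps 2–3 with $k=1$, $t=0$ and envelope $\hat U\theta$. If $\hat U=\infty$, sample the posterior exactly.

**Proposition 3.5.** *The expected total variation distance between this sampler's output and the test posterior is at most $\min\{1/(n+1),\mathbb E[\delta]\}$. In particular, it transfers $\alpha$ to $\alpha+1/(n+1)$. Given the test task and a finite $\hat U$, its expected number of calls is at most*
$$
B\Big(1+\frac{\hat U\theta}{(1-\delta)Z}\Big).
$$

By (7), this excess risk is optimal for unlimited speed-ups up to a factor of $1-\alpha$.

## 4 Case Study

**The task.** Let a response consist of $H$ independent claims, each uniform on an alphabet of size $4^H$. After every prefix, half of the claims have score $1$ and the others have score $1/4$. Set $\tau=1/2$ and $b=4^{-H}$, and let all $n+1$ tasks equal this one.

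Then $q=2^{-H}$ and $\max_r p(r)=4^{-H}$. Hence $a^\star\to1$ and $N^\star\sim1/Z\sim2^H$ as $H\to\infty$.

**Unguarded SMC.** Run SMC with $H$ particles, resampling among the survivors after each claim. Let $V$ be the product of the survival fractions. Adding an abstention particle means answering with probability $V/(b+V)$.

By Hoeffding's inequality, all survival fractions are at least $1/3$ with probability at least $1-He^{-H/18}$. On this event $V\ge3^{-H}\gg b$. So this sampler makes at most $H^2$ calls and reaches every cost $c>0$. It uses no audit tasks, so Corollary 3.3 and (7), with $n=0$, show that it transfers $\alpha$ to no level below one.

**The audited race.** Use the lookahead proposal with $\theta=H2^{-H}$. For any passing $y$, the backward weight is a product of $H$ independent copies of $(1+\mathrm{Bin}(H-1,1/2))/H$. Therefore
$$
\mathbb E[W\mid y]=2^{-H}(1+1/H)^H\le e\,2^{-H},
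$$
and Markov's inequality gives $\delta\le e/H$. Also $\theta B\to0$ and $ZB\to0$. By Theorem 3.2, the answer rate tends to one and the relative cost is at most $c+2\varepsilon+o(1)$.

**Raising the envelope.** Here $\mathbb E[\hat U]\le1+ne/H$. The sampler of Proposition 3.5 makes $O(H^2(H+n))$ calls in expectation, and its answer rate tends to one.

**Values of the frontier.** The table evaluates (5) at $\alpha=0.1$.

| Audit prompts | Speed-up 2 | Speed-up 10 | Unlimited speed-up |
|---|---|---|---|
| $n=0$ | 0.121 | 0.407 | 1 |
| $n=9$ | 0.111 | 0.146 | 0.190 |
| $n=99$ | 0.101 | 0.104 | 0.109 |

In the i.i.d. setting, $\Delta(1/2)\approx0.117$ and $\Delta(1/10)\approx0.493$. The frontier then equals $0.1$ at these three speed-ups as soon as $n$ reaches $2$, $5$ and $10$, respectively.

## 5 Related Work

**Exact constrained sampling.** Adaptive rejection methods for language models are developed by Lipkin et al. (2025) and Parys et al. (2026). The latter also prune invalid prefixes supplied cheaply by a grammar, whereas each such prefix costs a call in our model. Botta et al. (2025) construct instances on which constrained generation needs exponentially many generator queries. Block and Polyanskiy (2023) study the minimax complexity of approximate rejection sampling. These lower bounds exhibit hard instances. Theorem 3.1 constrains approximate samplers on every instance, including those where passing responses are easy to find.

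**Guarantees for particle methods.** Golowich et al. (2026) and Zhu and Lu (2026) bound the error of SMC when a process reward model approximates the true value function. Golowich et al. also analyze an outer rejection loop, which resembles our move (b), and prove a lower bound for myopic particle filters. Conformal guarantees make no accuracy assumption on the scorer. Our results describe what remains possible without one.

**Monte Carlo ingredients.** Mixing a proposal with the prior is defensive sampling (Hesterberg, 1995). Racing streams with unknown success rates is the Bernoulli race (Dughmi et al., 2017). Testing a sampler by computing weights at exact posterior draws is bidirectional Monte Carlo (Grosse et al., 2015; Zhao et al., 2024). Setting the envelope to the largest observed weight is due to Caffo et al. (2002), and Proposition 3.5 applies that idea across prompts. The form of our question parallels consistency–robustness trade-offs for algorithms with predictions (Lykouris and Vassilvitskii, 2018). To our knowledge, the frontiers $A_n$ and $A_n^{\rm iid}$ are new.

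**Risk control under a change of policy.** Conformal risk control (Angelopoulos et al., 2024) has been extended to the choice of a policy by Prinster et al. (2026), who reweight labeled data. Sarkar and Baichoo (2026) study the generations and labels needed to certify test-time scaling curves. Both use loss observations to assess the new procedure, whereas our sampler has only the existing guarantee.

## 6 Discussion: Limitations & Future Directions

**The range of sharpness.** Both risk bounds hold at finite sizes, but the cost bounds meet only asymptotically. Since $N^\star\le1/\beta$, large speed-ups require small $\beta$. At the value $\beta=0.1$ used by Emmenegger et al., Theorem 3.1 still applies, but the overhead in (6) can outweigh the saving. We have not determined the optimal trade-off on tasks where individual failing prefixes have mass comparable to $Z$.

**The access model.** We charge one call for a whole submitted response. Charging per claim would give a different optimization problem. Structural knowledge of the scorer, or labels on the fast sampler's own outputs, would also take a method outside our lower bound.

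**Typical behavior.** Our results concern distribution-free guarantees, and we report no experiments. How large the missed mass is for real models and scorers remains an empirical question. Backward weights allow it to be estimated without factuality labels.

## References

- C. Andrieu, A. Doucet, R. Holenstein. Particle Markov chain Monte Carlo methods. *JRSS B*, 2010.
- A. Angelopoulos, S. Bates, A. Fisch, L. Lei, T. Schuster. Conformal risk control. *ICLR*, 2024.
- A. Block, Y. Polyanskiy. The sample complexity of approximate rejection sampling with applications to smoothed online learning. *COLT*, 2023.
- E. Botta et al. On the query complexity of verifier-assisted language generation. arXiv:2502.12123, 2025.
- B. Caffo, J. Booth, A. Davison. Empirical supremum rejection sampling. *Biometrika*, 2002.
- S. Dughmi, J. Hartline, R. Kleinberg, R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. *STOC*, 2017.
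- N. Emmenegger, T. Olausson, A. Solar-Lezama, C. Podimata. Conformal language modeling via posterior sampling. arXiv:2606.03731, 2026.
- N. Golowich et al. Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.
- R. Grosse, Z. Ghahramani, R. Adams. Sandwiching the marginal likelihood using bidirectional Monte Carlo. arXiv:1511.02543, 2015.
- T. Hesterberg. Weighted average importance sampling and defensive mixture distributions. *Technometrics*, 1995.
- A. Lew et al. Sequential Monte Carlo steering of large language models using probabilistic programs. arXiv:2306.03081, 2023.
- B. Lipkin et al. Fast controlled generation from language models with adaptive weighted rejection sampling. arXiv:2504.05410, 2025.
- T. Lykouris, S. Vassilvitskii. Competitive caching with machine learned advice. *ICML*, 2018.
- V. Mansinghka, D. Roy, E. Jonas, J. Tenenbaum. Exact and approximate sampling by systematic stochastic search. *AISTATS*, 2009.
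- C. Mohri, T. Hashimoto. Language models with conformal factuality guarantees. *ICML*, 2024.
- P. Parys, S. Vaidya, T. Berg-Kirkpatrick, L. D'Antoni. Constrained adaptive rejection sampling. *ICML*, 2026.
- D. Prinster et al. Conformal policy control. *ICML*, 2026.
- M. Rosenbluth, A. Rosenbluth. Monte Carlo calculation of the average extension of molecular chains. *J. Chem. Phys.*, 1955.
- S. Sarkar, S. Baichoo. Cheap to draw, expensive to trust: Certifying test-time scaling curves. arXiv:2609.40190, 2026.
- J. Siepmann, D. Frenkel. Configurational bias Monte Carlo: A new sampling scheme for flexible chains. *Mol. Phys.*, 1992.
- S. Zhao, R. Brekelmans, A. Makhzani, R. Grosse. Probabilistic inference in language models via twisted sequential Monte Carlo. *ICML*, 2024.
- Y. Zhu, Y. Lu. On the power of (approximate) reward models for inference-time scaling. arXiv:2602.01381, 2026.

## A Deferred Proofs from Section 2

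### A.1 The Empirical Posterior

Draw $M$ particles from $p$. The empirical posterior gives weight $1$ to each passing particle and weight $Mb$ to $\bot$. Averaged over the particles, it returns a passing $y$ with probability
$$
\hat\pi(y)=p(y)\,\mathbb E\Big[\frac M{Mb+1+K'}\Big],\qquad K'\sim\mathrm{Bin}(M-1,q).
$$
Jensen's inequality gives $\hat\pi(y)\ge p(y)/(Z+1/M)\ge\pi(y)/(1+1/(Mb))$.

On responses, $\hat\pi$ is proportional to $\pi$. Its total mass there is $\mathbb E[K/(Mb+K)]$ with $K\sim\mathrm{Bin}(M,q)$, which is at most $q/Z$ by concavity. Hence $\hat\pi(y)\le\pi(y)$.

### A.2 Proof of Equation (2)

Give independent exponential clocks to each $r\in\mathcal R$, each passing response $y$, and $\bot$, with rates $p(r)$, $p(y)$ and $b$. By memorylessness, adaptive rejection sampling visits these objects in the order of their clocks. It stops at the first object outside $\mathcal R$.

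That object has law $\pi$ and is independent of its clock time, which is exponential with rate $Z$. Given the output, each $r$ is therefore visited with probability $p(r)/(Z+p(r))$. An answer costs one further call.

### A.3 The Lookahead Proposal

Fix a passing response $y$. Let $v_i$ be the probability that a prior draw of the next claim passes after $y_{<i}$. The forward routine returns $y$, with $k_i$ passing candidates at step $i$, with probability
$$
\prod_i\frac H{k_i}\,p(y_i\mid y_{<i})\;\mathbb P\big(1+\mathrm{Bin}(H-1,v_i)=k_i\big).
$$
Multiplying by $V=\prod_i(k_i/H)$ leaves $p(y)$ times the probability of the same counts under the backward routine. Summing over the counts with $\prod_i(k_i/H)\le\theta$ gives (3).

## B Deferred Proofs from Section 3

### B.1 Properties of the Frontier

For $z\in(0,1]$, direct integration gives
$$
G_c(z)=\exp\Big(-\int_1^{1/z}\min\{c,1/u\}\,du\Big). \tag{8}
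$$
For $c>1$ we set $G_c(z)=z$, which agrees with (8).

**Lemma B.1.** *The function $G_c(z)$ is convex and non-increasing in $c>0$. It is concave and continuously differentiable in $z$, with $G_c(0)=0$ and $z\le G_c(z)\le1$. Away from $z=c$, we have $G_c''\ge-1/c^2$.*

*Proof.* The exponent in (8) is convex and non-increasing in $c$, and lies between $\log z$ and $0$. For $c<1$, the two pieces of $G_c$ have the same slope $e^{c-1}/c$ at $z=c$. The first piece is linear. On the second,
$$
G_c''(z)=-\frac{G_c(z)}{z^2}\cdot\frac cz\Big(2-\frac cz\Big)\in[-1/c^2,0].\qquad\square
$$

**Lemma B.2.** *Equations (5) and (7) hold for $\alpha\in(0,1)$.*

*Proof.* Put $z_0=(n+1)\alpha$. For $z\le\min\{1,z_0\}$, let $\rho=(G_c(z)-z)/(n+1-z)\in[0,1]$. Every feasible $(\lambda,w)$ in (4) satisfies
$$
\lambda+wG_c(z)=(1-\rho)(\lambda+wz)+\rho\big(\lambda+(n+1)w\big)\le\alpha+(1-\alpha)\rho.
$$
Equality holds at the feasible point $w=(1-\alpha)/(n+1-z)$, $\lambda=(z_0-z)/(n+1-z)$.

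For $z>z_0$, we use that $G_c(z)/z$ is at least one and non-increasing. The objective is then at most $\alpha G_c(z_0)/z_0$, which is the value just attained at $z_0$. This proves (5).

If $z_0\le c$, the ratio in (5) is a nonnegative multiple of $z/(n+1-z)$. It is maximized at $z_0$, which gives the first part of (7). For the second part, the ratio is at most $(1-z)/(n+1-z)\le1/(n+1)$. It approaches this value when $c\downarrow0$ and then $z\downarrow0$. $\square$

### B.2 Proof of Theorem 3.1

We first bound how much a random alteration of the scorer dilutes the posterior.

**Lemma B.3.** *Let $\mathcal D$ contain each $r\in\mathcal R$ independently with probability $\eta$, and write $p(\mathcal D)=\sum_{r\in\mathcal D}p(r)$. Then*
$$
\mathbb E\Big[\frac Z{Z+p(\mathcal D)}\Big]\le\frac1{1+\eta(N^\star-1)}.
$$

*Proof.* Let $x_r=p(r)/Z$, $X=p(\mathcal D)/Z$ and $X_r=p(\mathcal D\setminus\{r\})/Z$. Since $1+x_r+X_r\le(1+x_r)(1+X)$,
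$$
1-\mathbb E\frac1{1+X}=\sum_r\eta\,\mathbb E\frac{x_r}{1+x_r+X_r}\ \ge\ \eta\sum_r\frac{x_r}{1+x_r}\;\mathbb E\frac1{1+X}.
$$
The last sum equals $N^\star-1$. Rearranging proves the claim. $\square$

Fix the scenario in the theorem. For each task $T$ in its support, let $a_T$ and $c_T$ be the answer rate and relative cost conditional on $T_{n+1}=T$. Set $c_T=1$ if $a_T=0$.

**Lemma B.4 (Decoy tasks).** *For each $T$ and $z\in[0,1]$, there is a random task $\tilde T$ whose expected posterior loss is at most $zq/Z$, with the following property. If, conditionally on $T_{n+1}=T$, the test task is replaced by an independent draw of $\tilde T$, the sampler's expected loss is at least $a_TG_{c_T}(z)$.*

*Proof.* If $z=0$ or $c_T\ge1$, keep the scorer. Use the loss $\Phi$ with probability $z$ and the zero loss otherwise. Both claims follow.

Now suppose $z>0$ and $c_T<1$. An answer requires a call, so $c_TN^\star\ge1$. Set
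$$
u=\min\{1/z,1/c_T\}\in[1,N^\star],\qquad\eta=\frac{u-1}{N^\star-1},
$$
and draw $\mathcal D$ as in Lemma B.3. Change the scorer to equal $1$ on every prefix extending a member of $\mathcal D$. All responses extending these members now pass, and the status of every other response is unchanged. The normalizer becomes $Z+p(\mathcal D)$.

Independently, with probability $uz\le1$, let the loss be the indicator of the *originally* passing responses. Otherwise use the zero loss. By Lemma B.3, the expected posterior loss is at most $uz\cdot q/(uZ)=zq/Z$.

Run the sampler on $T$ and on $\tilde T$ with the same audit tasks and the same random seed. The two runs agree unless the run on $T$ submits an extension of a member of $\mathcal D$. Each call extends at most one member of $\mathcal R$, and the call that submits the returned answer extends none. An answering run on $T$ is thus reproduced with probability at least $(1-\eta)^{N-1}$, where $0^0=1$.

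If $c_TN^\star=1$, then $N=1$ on answering runs, so this probability is one. Otherwise $u<N^\star$. Jensen's inequality and $\log(1-\eta)\ge-\eta/(1-\eta)$ then give
$$
\mathbb E\big[(1-\eta)^{N-1}\mid\text{answer},\,T_{n+1}=T\big]\ \ge\ \exp\Big(-\frac{(c_TN^\star-1)(u-1)}{N^\star-u}\Big)\ \ge\ e^{-c_T(u-1)}.
$$
The last step uses $c_Tu\le1$.

A reproduced answer is an originally passing response. The expected loss is therefore at least $a_T\,uz\,e^{-c_T(u-1)}=a_TG_{c_T}(z)$. $\square$

#### Main Proof of Theorem 3.1

*Step 1: Average over tasks.* We have $\mathbb E[a_T]=a$ and $\mathbb E[a_Tc_T]\le ac$. By Lemma B.1 and Jensen's inequality with weights $a_T/a$,
$$
\mathbb E[a_TG_{c_T}(z)]\ge aG_c(z). \tag{9}
$$

*Step 2: Build a new scenario.* Let $(\lambda,w,z)$ be feasible for $A_n(\alpha/a^\star,c)$. Draw the tasks from the given scenario, and independently make one of three modifications.

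- With probability $\lambda$, give each task the loss $\Phi$.
- With probability $(n+1)w$, replace one uniformly chosen task by its decoy and set all other losses to zero.
- Otherwise, set all losses to zero.

The resulting law is exchangeable and finitely supported. The test task is the one replaced with probability $w$.

*Step 3: Compare the risks.* By Lemma B.4, the posterior risk is at most $a^\star(\lambda+wz)\le\alpha$. So the sampler's risk is at most $\alpha'$. Changing losses does not affect the sampler's behavior, so Lemma B.4 and (9) show that its risk is at least $a(\lambda+wG_c(z))$.

Maximizing over $(\lambda,w,z)$ gives the first inequality. The second holds because $A_n$ is non-decreasing in its first argument. $\square$

### B.3 Proof of Theorem 3.2

For a task, define a measure $\nu$ by $\nu(\bot)=b$ and $\nu(y)=p(y)\mathbb P(W\le\theta\mid y)$ for passing $y$. Its total mass is $zZ$, where $z=1-\delta>0$. Put
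$$
f(z)=\Big(1+\frac tk\Big(\frac1z-1\Big)\Big)^{-k}.
$$

**Lemma B.5 (The race).** *Steps 2–3 of Algorithm 1 finish without an alarm with probability $f(z)$. Given this event, the output has law $\nu/(zZ)$, which is within total variation distance $\delta$ of $\pi$. Given this event and the output, the expected number of calls is at most*
$$
\frac{t+k\theta B}{zZ}+(k+t)B.
$$

*Proof.* Let $\Lambda=b+\theta+t/k$. By (3), a round yields a hit with value $y$ with probability $\nu(y)/\Lambda$. It yields an alarm with probability $(t/k)(1-z)Z/\Lambda$.

Call a round *decisive* if it yields a hit or an alarm. The decisive outcomes are i.i.d. and independent of the other rounds. The first $k$ are all hits with probability $f(z)$, and each hit has law $\nu/(zZ)$. Since $\pi\ge\nu/Z$ pointwise, this law is within distance $1-z$ of $\pi$.

A non-decisive move (c) runs the backward routine only on a passing response whose weight turns out to be at most $\theta$. Within move (c), this has probability at most $zZ$. Hence, for a single round,
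$$
\mathbb E\big[\text{calls}\cdot\mathbf 1\{\text{not decisive}\}\big]\le\frac{\theta B+(t/k)(1+BzZ)}{\Lambda}.
$$
Dividing by $\mathbb P(\text{decisive})\ge zZ/\Lambda$ bounds the expected calls in the stretch before each decisive round. A run without an alarm consists of $k$ such stretches and $k$ hits, and each hit costs at most $B$. $\square$

The next lemma shows that the slack $\varepsilon$ pays for the finite values of $k$ and $m$.

**Lemma B.6.** *Use the parameters of Theorem 3.2. For $z\in(0,1]$, put $d=1-z^m$ and choose $z'\in[0,1]$ with $z=(1-d)+dz'$. Then*
$$
f(z)\le(1-d)+d\,G_c(z').
$$

*Proof.* The case $z=1$ is immediate, so let $z<1$. Write $c_1=c+\varepsilon$.

First, the choice of $t$ gives
$$
\frac1t+\frac{u-1}k=\Big(1-\frac1k\Big)\frac1{c_1}+\frac uk\le\max\{1/c_1,u\}.
$$
The integral of the reciprocal of the left side over $u\in[1,1/z]$ is $-\log f(z)$. By (8), $f(z)\le G_{c_1}(z)$.

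Second, for $v\in[c,c_1]$,
$$
-\partial_vG_v(z)=G_v(z)\Big(\frac1{\max\{z,v\}}-1\Big)\ge z(1-z)(1-v)\ge z(1-z)(c_1-v).
$$
Integrating over $v$ gives $G_{c_1}(z)\le G_c(z)-z(1-z)\varepsilon^2/2$.

Third, let $X$ equal $1$ with probability $1-d$ and $z'$ otherwise. Its mean is $z$ and its variance is $(1-z)(z-z')$. Moreover,
$$
z-z'=\frac{z^m}{1+z+\dots+z^{m-1}}\le\frac zm.
$$
The curvature bound in Lemma B.1 now yields
$$
\mathbb E[G_c(X)]\ge G_c(z)-\frac{z(1-z)}{2mc^2}\ge G_c(z)-\frac{z(1-z)\varepsilon^2}2.
$$
Together, the three bounds give $f(z)\le\mathbb E[G_c(X)]=(1-d)+dG_c(z')$. $\square$

#### Main Proof of Theorem 3.2

*Step 1: Risk on one task.* Let $L\in[0,1]$ be the mean loss under $\nu/(zZ)$. The race has expected loss $Lf(z)$. Since $\pi\ge\nu/Z$, the posterior has expected loss at least
$$
Lz=(1-d)L+dLz'. \tag{10}
$$
Concavity and $G_c(0)=0$ give $LG_c(z')\le G_c(Lz')$. Lemma B.6 therefore implies
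$$
Lf(z)\le(1-d)L+d\,G_c(Lz'). \tag{11}
$$

*Step 2: Exchangeability.* Fix a scenario with posterior risk at most $\alpha$. Let $d_i$ be the value of $d$ on task $i$, and let unindexed quantities refer to the test task. Given the tasks, the audit is passed with probability $Q=\prod_{i\le n}(1-d_i)$. Define
$$
\lambda=\mathbb E[Q(1-d)L],\qquad w=\mathbb E[Qd],\qquad\bar z=\mathbb E[QdLz']/w,
$$
with $\bar z=0$ if $w=0$.

By (11) and Jensen's inequality, the sampler's risk satisfies
$$
\mathbb E[QLf(z)]\le\lambda+wG_c(\bar z).
$$
By (10), $\lambda+w\bar z=\mathbb E[QLz]\le\alpha$. Also,
$$
\prod_{i\le n+1}(1-d_i)+\sum_{j\le n+1}d_j\prod_{i\ne j}(1-d_i)\le1.
$$
The first product has expectation at least $\lambda$. By exchangeability, each term in the sum has expectation $w$. Thus $\lambda+(n+1)w\le1$, and $(\lambda,w,\bar z)$ is feasible in (4). The risk is at most $A_n(\alpha,c)$.

*Step 3: Answer rate and cost.* With $c_1=c+\varepsilon$, we have $t\le1$ and $t-c_1=(1-c_1)t/k\le\varepsilon$. Lemma B.5 then gives (6).

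By a union bound, the audit fails with probability at most $nm\,\mathbb E[\delta]$. The race raises an alarm with probability
$$
1-f(z)\le\min\{1,\delta/(1-\delta)\}\le2\delta.
$$
Otherwise its output is within distance $\delta$ of $\pi$. Adding these three terms bounds $|a-a^\star|$. $\square$

### B.4 Proof of Corollary 3.3

Part 1 follows from Theorem 3.1 by letting $a\to1$.

For Part 2, choose $\varepsilon\in(0,1-c]$ with $c+2\varepsilon<c'$. Use Algorithm 1 with the lookahead proposal and the envelope $\theta=H2^{-H}$. Both are defined on every task, so Theorem 3.2 gives the transfer guarantee. On the scenarios of Section 4, the answer rate tends to one and the relative cost is eventually below $c'$. $\square$

### B.5 Proof of Theorem 3.4

*Step 1: Lower bound.* Take $(\lambda,w,z)$ feasible for $A_n^{\rm iid}(\alpha/a^\star,c)$. Modify each task independently: give it the loss $\Phi$ with probability $\lambda$, replace it by its decoy with probability $w$, and give it the zero loss otherwise. The new scenario is i.i.d. and has posterior risk at most $\alpha$.

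With probability $(1-w)^n$, no audit task is replaced. Conditionally on this event, Lemma B.4 and (9) give expected loss at least $a(\lambda+wG_c(z))$.

*Step 2: Upper bound.* In an i.i.d. scenario with posterior risk at most $\alpha$, set
$$
w=\mathbb E[d],\qquad\lambda=\mathbb E[(1-d)L],\qquad\bar z=\mathbb E[dLz']/w,
$$
again with $\bar z=0$ if $w=0$. Then $\lambda+w\le1$, and (10) gives $\lambda+w\bar z\le\alpha$. By independence, (11) and Jensen's inequality, the risk of Algorithm 1 is
$$
(1-w)^n\,\mathbb E[Lf(z)]\le(1-w)^n\big(\lambda+wG_c(\bar z)\big)\le A_n^{\rm iid}(\alpha,c).
$$
The scenarios of Section 4 are i.i.d., so the proof of Corollary 3.3 carries over.

*Step 3: The threshold.* The point $w=0$, $\lambda=\alpha$ has objective value $\alpha$. If $n\alpha\ge\Delta(c)$, every feasible point has value at most
$$
(1-w)^n\big(\alpha+w\Delta(c)\big)\le\alpha\,e^{-nw+w\Delta(c)/\alpha}\le\alpha.
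$$
If $n\alpha<\Delta(c)$, let $z$ attain $\Delta(c)$ and set $\lambda=\alpha-wz$. This is feasible for small $w$. Its value $(1-w)^n(\alpha+w\Delta(c))$ has derivative $\Delta(c)-n\alpha>0$ at $w=0$, so the maximum exceeds $\alpha$. $\square$

### B.6 Proof of Proposition 3.5

For the analysis, generate $U_{n+1}$ on the test task in the same way as $U_1,\dots,U_n$. Condition on all tasks and on $\hat U<\infty$. The missed mass at envelope $\hat U\theta$ is then the conditional probability that $U_{n+1}>\hat U$.

Since $t=0$, there are no alarms. By Lemma B.5, this conditional probability bounds the distance between the output and the posterior. The distance is zero when $\hat U=\infty$.

The variables $U_1,\dots,U_{n+1}$ are exchangeable, and at most one of them is a strict maximum. Hence $\mathbb P(U_{n+1}>\hat U)\le1/(n+1)$. Since $\hat U\ge1$, this probability is also at most $\mathbb E[\delta]$. The risk bound follows because $\ell\in[0,1]$.

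Finally, raising the envelope can only reduce the missed mass. Lemma B.5 with $k=1$ and $t=0$ gives the cost bound. $\square$
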